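# Collaborative Foragers Can Need Exponentially Many Agents Even in the Long Run

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the two-pheromone foraging model of Jarne Ornia, Zufiria and Mazo, an infinite swarm learns shortest paths. We ask how many agents are needed to reproduce this behaviour when time is unlimited. Let $n_*$ be the inverse of the smallest stationary mean field density. On graphs without ties between shortest routes, $n_*$ agents suffice, up to a factor polynomial in the number $N$ of vertices and in the mean field mixing time. We show that the dependence on $n_*$ cannot be improved. For every evaporation rate up to $0.29$ and every small $\theta>0$, we construct planar graphs of bounded degree with $n_*=e^{\Theta(N)}$ on which the mean field is within a constant factor of optimal. On these graphs, every swarm with between $n_*^{\theta}$ and $n_*^{1-\theta}$ agents forages at an exponentially small long-run rate. This holds from every initial state, including a perfect trail. For arbitrary evaporation rates, and with unbounded degrees, we obtain a polynomial loss for swarm sizes ranging from polynomial to stretched exponential.

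## 1 INTRODUCTION

Stigmergy lets a large group of simple agents coordinate without exchanging messages: each agent marks the place where it stands and reads the marks around it. Foraging is the standard test of this idea. The agents must find a target and then keep travelling between it and their nest. A common design uses one pheromone for each direction of travel [2].

Jarne Ornia, Zufiria and Mazo [1] analysed such a design on a graph. They let the number $n$ of agents tend to infinity first, and then showed that the resulting deterministic system converges in time to weights that encode shortest paths. They left open the opposite order of limits, and the question of how many agents a given problem requires. A later robotic variant [3] comes with exploration guarantees, but leaves the limiting weights and agent distribution to future work. General results on exchanging the two limits, such as [4], assume a continuous mean field drift. Here both the greedy choice and the saturated reinforcement are discontinuous.

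Failures of pheromone rules are known in other models. Sequential ants that reinforce their whole trace need not find shortest paths [5]. A recent continuum model has a phase in which foragers camp away from the food [6], and in simulations malicious agents can trap a colony with misleading marks [7]. For a single walker, geodesic bias at some of the vertices can make hitting times exponential [8], and permanently faulty advice can make search very slow [9]. Our construction borrows from [8] the idea of a long path with repeated routes back to the start. As in [9], rare misleading configurations dominate a mean travel time. In our setting, however, the misleading marks are produced and erased by ordinary agents, and the infinite swarm on the same graph is efficient. We know of no earlier lower bound on the long-run swarm size for the model of [1].

Let $y_{\min}$ be the smallest entry of the stationary mean field distribution, and let $n_*=1/y_{\min}$. This work makes two contributions.

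1. We show that on graphs without ties, $n_*$ agents reproduce the mean field from every initial state, up to a factor polynomial in the graph size $N$ and the mixing time (Theorem 1). For bounded degrees, $e^{O(N)}$ agents always suffice on such graphs.
2. We show that both bounds are tight (Theorem 3). Under a condition on the evaporation rate that covers the experiments of [1], there are planar graphs of bounded degree with $n_*=e^{\Theta(N)}$ on which $n_*^{1+\theta}$ agents match the mean field. On the same graphs, swarms of size between $n_*^\theta$ and $n_*^{1-\theta}$ are exponentially slower than agents that ignore the pheromones. Without the condition, and with unbounded degrees, a polynomial loss remains (Theorem 4).

The lower bounds concern averages over infinite time and hold from every initial state. They therefore cannot be avoided by waiting longer or by supplying the correct trail in advance.

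## 2 Preliminaries

### 2.1 Notation

Time is discrete. We fix an evaporation rate $\rho$, a discount $\lambda$ and an exploration rate $\varepsilon$, all in $(0,1)$, and a reward $r>0$. The symbols $c,C$ denote positive constants that depend only on these four parameters and may change from line to line. Numbered constants keep their values. We write
$$\kappa:=\frac{\varepsilon}{2-\varepsilon}<1,\qquad c_0:=\min\{\varepsilon/2,\,1-\varepsilon\}.$$

### 2.2 Graphs

Let $\mathcal G$ be a connected simple graph with $N$ vertices and maximum degree $\Delta$. It has a nest $\mathcal S$ and a target $\mathcal T$ at distance $D\ge2$.

**Assumption 1.** The graphs $\mathcal G-\mathcal S$ and $\mathcal G-\mathcal T$ are connected, and $\mathcal G-\mathcal T$ contains an odd cycle.

Let $d_1$ be the distance from $\mathcal S$ in $\mathcal G-\mathcal T$, and $d_2$ the distance from $\mathcal T$ in $\mathcal G-\mathcal S$. Set $d_1(\mathcal T)=d_2(\mathcal S)=\infty$.

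**Assumption 2 (no ties).** Each vertex other than $\mathcal S$ has exactly one neighbour minimising $d_1$. Each vertex other than $\mathcal T$ has exactly one neighbour minimising $d_2$.

### 2.3 Stochastic Processes

We use three standard facts.

- **Ruin.** Suppose a $\pm1$ walk steps up with conditional probability at most $\zeta<1/2$ until it is stopped. Then it rises $j$ levels above its start with probability at most $(\zeta/(1-\zeta))^j$.
- **Drift.** Suppose a nonnegative process starts at $x$ and has conditional drift at most $-\delta$ until it is stopped. Then the expected stopping time is at most $x/\delta$.
- **Minorisation.** Suppose all transition laws of a Markov kernel dominate $p$ times one fixed probability vector. Then the kernel contracts the $1$-norm of zero-sum vectors by the factor $1-p$.

## 3 Foraging Swarm Model

We recall the model of [1], including the removal of two vertices from the doubled graph described in [1, Remark 4]. The state of an agent lies in
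$$\mathcal X:=\{(v,1):v\ne\mathcal T\}\cup\{(v,2):v\neq\mathcal S\}.$$
Agents in layer 1 are *searching*, and agents in layer 2 are *returning*. Each state $(v,i)$ carries a weight $w^i_v(t)\ge0$, and we put $w^1_{\mathcal T}=w^2_{\mathcal S}=0$.

**System 1.** There are $n$ agents, which move independently given the current state. With probability $\varepsilon$, an agent in layer $i$ *explores*: it moves to a uniformly chosen neighbour. Otherwise it moves to a neighbour maximising $w^{3-i}(t)$, with ties broken uniformly. A searching agent that steps on $\mathcal T$ enters $(\mathcal T,2)$, and we call this a *pick-up*. A returning agent that steps on $\mathcal S$ enters $(\mathcal S,1)$. The weights follow
$$
w^i_v(t+1)=(1-\rho)w^i_v(t)+\rho\Big(1+\gamma_v+\lambda\max_{u\sim v}w^i_u(t)\Big)\,\mathbb 1\{(v,i)\text{ is occupied at time }t\},\tag{1}
$$
where $\gamma_v=r$ for $v\in\{\mathcal S,\mathcal T\}$ and $\gamma_v=0$ otherwise. The initial positions and the nonnegative initial weights are arbitrary.

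Let $P(t)$ be the column stochastic transition matrix of an agent at time $t$. Let $\mathbf q(t)$ be the vector of proportions of agents in each state, and $Q(t)$ the number of pick-ups up to time $t$.

**Definition 1.** The *long-run foraging rate* is
$$J_n:=\limsup_{t\to\infty}\frac{\mathbb E\,Q(t)}{nt}.$$

A round trip takes at least $2D$ steps, so no rule of motion achieves a rate above $1/(2D)$.

**Lemma 1.** *Under Assumption 1, any state can be reached from any state by a walk of exactly $5N$ steps.*

*Proof.* See Appendix A.

## 4 Mean Field Swarm

**System 2.** The mean field swarm has density $\mathbf y(t+1)=P(t)\mathbf y(t)$. Its weights follow (1), where a state counts as occupied if its density is positive.

When all states are occupied, the fixed point of (1) is
$$
w^{*i}_v=\frac1{1-\lambda}+\frac{r\lambda^{d_i(v)}}{1-\lambda^2},\tag{2}
$$
as in [1, Proposition 3]. Let $P^*$ be the corresponding transition matrix. Under $P^*$, the greedy move of an agent in layer $i$ minimises $d_{3-i}$. We call $w^i(t)$ *correct* if it prescribes the same greedy moves as $w^{*i}$.

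**Lemma 2.** *Let Assumptions 1 and 2 hold. There is an integer $K\le CN$, and for each initial state a deterministic time $t_0$, such that for all $t\ge t_0$:*

1. *every weight is at most $\bar w:=1+(1+r)/(1-\lambda)$;*
2. *if all states of layer $i$ are occupied at times $t-K,\dots,t-1$, then $w^i(t)$ is correct.*

*Proof.* See Appendix A.

By Lemma 1, the mean field swarm occupies every state from time $5N$ on. Hence $P(t)=P^*$ eventually, and $\mathbf y(t)$ tends to the stationary law $\mathbf y$ of $P^*$. Let $J_\infty$ be the stationary pick-up rate of $P^*$, which is the inverse of its mean round trip time. Define
$$y_{\min}:=\min_{x\in\mathcal X}\mathbf y_x,\qquad n_*:=1/y_{\min},\qquad \tau:=\min\{t:(P^{*t})_{x'x}\ge\mathbf y_{x'}/2\ \ \forall x,x'\}.$$
The inequality that defines the mixing time $\tau$ persists at all later times.

**Problem 1.** How large must $n$ be for System 1 to have approximately the long-run distribution $\mathbf y$ and the foraging rate $J_\infty$?

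## 5 Convergence Guarantees

A few agents can repair any weight field, at a cost in probability that does not depend on $n$. A repaired field then survives for a time exponential in $ny_{\min}$. Comparing these two costs, as is customary in the study of metastability [10], gives the following bound.

**Theorem 1.** *There is a constant $C_0$ with the following property. Let Assumptions 1 and 2 hold, and let*
$$n\ge C_0\,N(N+\tau)(\log N)\,n_*.$$
*Then, from every initial state, both $\limsup_{t\to\infty}\|\mathbb E\,\mathbf q(t)-\mathbf y\|_1$ and $|J_n-J_\infty|$ are at most $e^{-n/(20n_*)}$.*

*Proof (Theorem 1).* Put $z=n/n_*$ and $\ell=5N+K+\tau$. For each state $x$, choose an adjacent state $x'$ in the same layer and designate two agents as its *helpers*. There are at most $4N$ helpers, so at least $n/2$ other agents remain.

Consider a block of $\ell$ steps starting at a time $u\ge t_0$. Call it *successful* if, using exploration moves only, the two helpers of each $x$ walk to $x$ and $x'$ in exactly $5N$ steps and then swap places at every remaining step. Given the past, this has probability at least $p_0=(\varepsilon/N)^{4N\ell}$. By Lemma 2, success implies $P(t)=P^*$ for $u+5N+K\le t\le u+\ell$.

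At time $u+5N+K$, attach a *shadow* to each of the other agents. It starts in the agent's state and uses the agent's random choices, but always moves according to $P^*$. Given their starting states, the shadows are independent. So at any time $t\ge u+\ell$, some state contains no shadow with probability at most $2Ne^{-z/4}$.

Suppose the block is successful and the shadows cover $\mathcal X$ throughout $[u+\ell,t]$. Then induction with Lemma 2 shows that the agents coincide with their shadows up to time $t$, and that $P(t)=P^*$.

For large $t$, apply this to $M=\lceil e^{z/16}\rceil$ consecutive blocks ending at $t$. We obtain
$$\Pr[P(t)\ne P^*]\le(1-p_0)^M+2NM^2\ell\,e^{-z/4}\le e^{-z/16}=:\psi.$$
The last inequality holds for large $C_0$, which in particular gives $p_0\ge e^{-z/32}$.

It follows that $\|\mathbb E\,\mathbf q(t+1)-P^*\mathbb E\,\mathbf q(t)\|_1\le2\psi$ for large $t$. By minorisation, $P^{*\tau}$ contracts zero-sum vectors by the factor $1/2$. Therefore $\limsup_t\|\mathbb E\,\mathbf q(t)-\mathbf y\|_1\le4\tau\psi$. The expected number of pick-ups per agent in one step then differs from $J_\infty$ by at most $(4\tau+1)\psi+o(1)$. Finally, $(4\tau+1)\psi\le e^{-z/20}$ for large $C_0$. ∎

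In particular, on graphs without ties the two limits in [1] can be exchanged for the expected distribution.

**Corollary 1.** *Under Assumptions 1 and 2, $n_*\le(\Delta/\varepsilon)^{5N}$, and the hypothesis of Theorem 1 holds whenever $n\ge(\Delta/\varepsilon)^{CN}$.*

*Proof.* See Appendix A.

## 6 Lower Bounds

The density $y_{\min}$ may belong to a remote state that carries almost no traffic, so one might expect it to be irrelevant. We now show that it can decide the outcome. The reason is that evaporation multiplies all unrefreshed weights by the same factor, which leaves the greedy moves unchanged. The marks of a single agent therefore steer the swarm until another agent overwrites them.

### 6.1 The Graphs

**Definition 2.** Let $D\ge2$, $L\ge0$ and $s,k,\Lambda\ge1$ be integers. The graph $\mathcal G(D,L,s,k,\Lambda)$ is built on a path, the *spine*, which starts at $\mathcal T$ and consists of the following parts in order:

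1. a *corridor* with $D-1$ edges, from $\mathcal T$ to a vertex $f_0$;
2. $s$ *arcs* with $2L+1$ edges each, the $i$-th going from $f_{i-1}$ to $f_i$;
3. a last arc with $16k-3$ edges starting at $f_s$, whose final $8k-2$ vertices are
$$h_1^-,\ h_1,\ h_1^+,\ g_1,\ \ h_2^-,\ h_2,\ h_2^+,\ g_2,\ \ \dots,\ g_{2k-1},\ \ h_{2k}^-,\ h_{2k}.$$

Attach $\Lambda$ leaves to each *hub* $h_1,\dots,h_{2k}$. Finally, add the nest $\mathcal S$ and join it to $f_0,\dots,f_s$ and to $h_{2k}$. The *trap* $Z$ consists of the $8k-2$ listed vertices and all the leaves attached to hubs.

The graph is planar: draw the spine on a line, with the leaves above it and $\mathcal S$ below it. The unique shortest path from $\mathcal S$ to $\mathcal T$ goes through $f_0$ and along the corridor. We have
$$N=D+s(2L+1)+2k\Lambda+16k-2,\qquad\Delta=\max\{s,\Lambda\}+2 .$$

A searching agent can step from $\mathcal S$ directly into $Z$. A returning agent can enter $Z$ only at $h_1^-$, after crossing all $s$ arcs without touching the nest. Let $\alpha$ be the probability that a return trip governed by $P^*$ visits $Z$, and put
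$$R:=D+L+16k,\qquad B:=\lceil\Delta/\varepsilon\rceil^{4R}.$$
From now on we assume that $\Lambda$, and hence $B$, exceeds a sufficiently large constant.

**Proposition 1.** *The graph $\mathcal G(D,L,s,k,\Lambda)$ satisfies Assumptions 1 and 2, and $N,4R\le B$. Moreover:*

1. *From any state to any state of layer 1 there is a walk of exactly $4R$ steps. Whatever the weights, an agent follows it by exploration with probability at least $1/B$.*
2. *$J_\infty\ge c/R$, and $\mathbf y$ gives mass at most $C(L+k)/D$ to the vertices off the shortest path.*
3. *$e^{-B^2}\le\alpha\le(\varepsilon\kappa^L)^s$.*
4. *$\alpha B^{-2}\le y_{\min}\le\alpha B^2$ and $\tau\le B^5$.*

*Proof.* See Appendix A.

### 6.2 Stale Pheromone

**Definition 3.** The field $w^2$ is *armed* if the unique heaviest neighbour of $h_j$ is $h_j^+$ for every $j\le k$, and is $h_j^-$ for every $j>k$.

In an armed field, every hub points towards the middle of the trap. One returning agent can produce such a field by pausing in the right places. For $k\geq2$ this needs the condition
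$$(1-\rho)^2(2+\rho\lambda)>1.\tag{3}$$
It holds for every $\lambda$ when $\rho\le0.29$. The experiments in [1] use $\rho=0.005$ and $\rho=0.05$.

**Lemma 3.** *Suppose that $k=1$ or that (3) holds. There are a constant $b$ and a walk $\omega$ from $h_1^-$ to $\mathcal S$, contained in $Z$ until its last step, with the following properties.*

1. *Under $P^*$, a returning agent at $h_1^-$ follows $\omega$ with probability $\beta\ge c_0^{(8+4b)k}$.*
2. *Suppose a returning agent starts to follow $\omega$ at a time $t\ge t_0+b$. Suppose also that $Z$ contains no returning agent at times $t-b,\dots,t-1$, and no other returning agent until $\omega$ is completed. Then $w^2$ is armed when $\omega$ is completed, and it stays armed until a returning agent next enters $Z$.*

*Proof.* See Appendix A.

**Lemma 4.** *Let $H:=\lfloor(c_0^4\Lambda/2)^k\rfloor$. Consider a walk from $\mathcal S$ that, given the past, takes each step by the $\varepsilon$-greedy rule for some armed field. It avoids $\mathcal T$ for $H$ steps with probability at least $\beta':=\varepsilon c_0^{4k}/(6s)$.*

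*Proof.* See Appendix A.

The probabilities $\beta$ and $\beta'$ are bounded below independently of $\Lambda$, while $H$ grows like $\Lambda^k$. An armed field is unlikely, but it is more costly than it is rare. The next theorem makes this precise for the interacting swarm.

**Theorem 2.** *There is a constant $C_1$ with the following property. Suppose that $k=1$ or that (3) holds, that $\Lambda\ge C_1$, and that*
$$B^4\le n\le\frac1{\alpha B^6}.$$
*Then on $\mathcal G(D,L,s,k,\Lambda)$, from every initial state, $J_n\le s\,(C_1/\Lambda)^k$.*

*Proof (Theorem 2).* The idea is to count round trips rather than time steps. An armed field lasts for about $1/\alpha$ round trips, however slow these are.

**Step 1: the return trips.** Number the pick-ups chronologically, breaking ties by agent label. Let $\sigma_j$ be the time of pick-up $j$, and $t_j$ the time at which the ensuing return trip, *trip $j$*, reaches $\mathcal S$. These times are almost surely finite by Lemma 1.

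We generate every move from a fresh uniform random variable. Trip $j$ uses its own sequence $U^j$, and all other moves use variables indexed by agent and time. Let $X^j$ be the return trip that $U^j$ would produce under $P^*$. The $X^j$ are i.i.d., and trip $j$ equals $X^j$ if $w^1$ is correct throughout it.

Put $W=B^5$, so that $b,H\le W$. Call a time $u$ *regular* if the following three conditions hold:

- $u\ge t_0+W$;
- $w^1(u)$ is correct;
- no agent has been returning at all times in $[u-W,u]$.

By Proposition 1(1), a given state of layer 1 is empty at a given time $u\geq4R$ with probability at most $(1-1/B)^n$. Likewise, a returning agent reaches $\mathcal S$ within $4R$ steps with conditional probability at least $1/B$. By Lemma 2, every sufficiently large time is therefore irregular with probability at most
$$KN(1-1/B)^n+n(1-1/B)^{\lfloor W/4R\rfloor}\le2e^{B^2-B^3}=:\pi.\tag{4}$$
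Here we used $B^4\le n\le1/\alpha\le e^{B^2}$.

Call trip $j$ *regular* if all times within distance $W$ of $\sigma_j$ are regular. A regular trip equals $X^j$ and lasts at most $W$ steps.

**Step 2: arming.** Let $m=\lfloor1/(8\alpha)\rfloor$, so that $m\geq 1/(16\alpha)\ge nB^6/16$. At most $n$ pick-ups happen in one step, so
$$\sigma_{i+m}-\sigma_i\ge m/n-1>2W\quad\text{for all }i.\tag{5}$$

For $j>3m$, let $E_j$ be the event that exactly one of $X^{j-3m},\dots,X^{j+m}$ visits $Z$, that its index $i$ satisfies $j-2m<i\le j-m$, and that it follows $\omega$ from its first visit to $Z$. Then
$$\Pr[E_j]=m\alpha\beta(1-\alpha)^{4m}\ge\beta/32.\tag{6}$$

Call $j$ *clean* if trips $j-3m,\dots,j+m$ are all regular. We claim that if $j$ is clean and $E_j$ occurs, then $w^2$ is armed throughout $[t_j,t_j+H]$.

By (5), every trip with index below $j-3m$ starts no later than $\sigma_i-2W$. The same is true of any return trip in progress at time $0$. The time $\sigma_i-W$ is regular, so all these trips have ended by then. Trips with index above $j+m$ start after $\sigma_j+2W$. Hence, during $[\sigma_i-W,\sigma_j+2W]$, the only returning agent to visit $Z$ is the one on trip $i$. That agent follows $\omega$ and finishes by time $\sigma_i+W<\sigma_j$. Since $\sigma_j\le t_j\le\sigma_j+W$, Lemma 3 proves the claim.

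**Step 3: capture.** At time $t_j$, start an auxiliary walk from $\mathcal S$, driven by the time-indexed variables of the agent that has just completed trip $j$. It follows the true field $w^2$ as long as this has been armed since $t_j$, and a fixed armed field afterwards. Let $F_j$ be the event that it avoids $\mathcal T$ for $H$ steps.

The variables that drive this walk are independent of all the sequences $U^i$ and of the past. By Lemma 4, $F_j$ has probability at least $\beta'$ given all the $U^i$ and the history up to $t_j$.

If $j$ is clean and $E_j\cap F_j$ occurs, the agent coincides with the auxiliary walk, and so it searches for at least $H$ steps. For different $j$, these periods are disjoint or belong to different agents. Thus
$$H\cdot\#\{j:\ t_j\le t,\ j\text{ is clean},\ E_j\cap F_j\text{ occurs}\}\le n(t+H).\tag{7}$$

**Step 4: counting.** We keep the graph and $n$ fixed and let $t\to\infty$. The indicators of the events $E_j$ form a stationary, finitely dependent sequence, so they obey the strong law of large numbers. Since $Q(t)\le nt$, bounded convergence and (6) give
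$$\mathbb E\,\#\{j\le Q(t):E_j\text{ occurs}\}\ge\frac\beta{32}\,\mathbb E\,Q(t)-o(t).$$
At most $n$ of these trips are unfinished at time $t$. Conditioning as in Step 3, we get
$$\mathbb E\,\#\{j:t_j\le t,\ E_j\cap F_j\text{ occurs}\}\ge\frac{\beta\beta'}{32}\,\mathbb E\,Q(t)-o(t).\tag{8}$$

An irregular time makes at most $n(2W+1)$ trips irregular. An irregular trip prevents at most $4m+1$ indices from being clean. Only the last $m$ indices $j\le Q(t)$ involve trips that start after $t$. By (4), the expected number of indices $j\le Q(t)$ that are not clean is therefore at most
$$(4m+1)\,n\,(2W+1)\,\pi t+o(t)\le\frac{nt}H+o(t),$$
because $4m+1\le e^{B^2}$, $H\le B$ and $B$ is large.

Together with (7) and (8), this yields
$$J_n\le\frac{64}{\beta\beta'H}.$$
Substituting the bounds of Lemmas 3 and 4 completes the proof. ∎

### 6.3 On the Optimality of the Swarm Size

We can now state the main result. The constants $\Delta_\theta$ and $c_\theta$ depend only on $\theta$ and the four parameters.

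**Theorem 3.** *Suppose that (3) holds, and let $\theta\in(0,1/2)$. There are planar graphs with arbitrarily large $N$ and degrees at most $\Delta_\theta$ that satisfy Assumptions 1 and 2, have $n_*\ge e^{c_\theta N}$, and have the following properties.*

1. *The mean field distribution $\mathbf y$ gives mass at least $1-\theta$ to the unique shortest path, and $J_\infty\ge c/D$.*
2. *If $n_*^\theta\le n\le n_*^{1-\theta}$, then from every initial state*
$$J_n\le e^{-c_\theta N},\qquad\limsup_{t\to\infty}\frac1t\sum_{u<t}\mathbb E\big[\text{proportion of agents on the shortest path at time }u\big]\le e^{-c_\theta N}.$$
3. *If $n\ge n_*^{1+\theta}$, then from every initial state both $\limsup_t\|\mathbb E\,\mathbf q(t)-\mathbf y\|_1$ and $|J_n-J_\infty|$ are at most $e^{-N}$.*

*Proof (Theorem 3).* Take $L=k$ and $D=Mk$. By Proposition 1(2), we can choose the integer $M\ge2$, independently of $\Lambda$, $s$ and $k$, so that statement 1 holds. Next choose $\Lambda=\lceil C_1e^2(3/\varepsilon)^{2M}\rceil$. For $s\ge\Lambda$ we have
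$$\log(1/\alpha)\ge sk\log(1/\kappa),\qquad\log B=4(M+17)\,k\,\log\lceil(s+2)/\varepsilon\rceil.$$
We can therefore fix $s$ so that $1/\alpha\ge B^{12/\theta}$ for all $k$.

Now let $k\to\infty$. The degrees stay bounded, and $N$ is of order $k$. By Proposition 1(4),
$$n_*^\theta\ge B^{10},\qquad n_*^{1-\theta}\le\frac{B^2}{\alpha B^{10}}\le\frac1{\alpha B^6}.$$
In particular, $n_*\ge B\geq e^{c_\theta N}$.

Theorem 2 applies to every $n$ in statement 2 and gives
$$J_n\le s\,e^{-2k}(\varepsilon/3)^{2D}.$$
An agent on the shortest path, in either layer, makes a pick-up within $2D$ steps with conditional probability at least $(\varepsilon/3)^{2D}/s$. Indeed, it can explore along that path, on which every vertex except $\mathcal S$ has degree at most three. Each pick-up is counted in this way for at most $2D$ starting times. So the long-run proportion of agents on the shortest path is at most
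$$2Ds\,(3/\varepsilon)^{2D}J_n\le2Ds^2e^{-2k}.$$
Both bounds are at most $e^{-k}$ for large $k$, which proves statement 2.

Finally, $N(N+\tau)\log N\le B^8$. If $n\ge n_*^{1+\theta}$, then $n/n_*\ge B^{10}$, and Theorem 1 gives statement 3. ∎

**Remark 1.** Agents that ignore the pheromones perform simple random walks. Their mean round trip time is twice the number of edges times the effective resistance between $\mathcal S$ and $\mathcal T$ [11]. On a planar graph this is at most $6N^2$. In statement 2, the pheromones therefore make the swarm exponentially slower than blind search.

If we allow large degrees, the case $k=1$ gives a lower bound with no condition on the parameters.

**Theorem 4.** *Let $\rho,\lambda,\varepsilon\in(0,1)$, $r>0$ and $\theta\in(0,1)$ be arbitrary. There are planar graphs with arbitrarily large $N$ that satisfy Assumptions 1 and 2, have $D=2$ and $J_\infty\ge c$, and on which, from every initial state,*
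$$J_n\le CN^{\theta-1}\qquad\text{whenever}\qquad N^{300}\le n\le\exp(cN^\theta).$$

*Proof (Theorem 4).* Take $D=2$, $L=0$, $k=1$ and $\Lambda=\lceil s^{1/\theta}\rceil$, with $s$ large. Then $R=18$, so $J_\infty\ge c$. Also $\Lambda\le N\le4\Lambda$ and $N^\theta/8\le s\le N^\theta$. Since $B\le(CN)^{72}$ and $\alpha\le\varepsilon^s$, the stated range of $n$ lies within the range of Theorem 2 for large $s$. That theorem gives $J_n\le C_1s/\Lambda\le4C_1N^{\theta-1}$. ∎

## 7 Discussion

We have located the worst-case swarm size at which the guarantees of [1] become valid in the long run. On graphs without ties, $n_*$ agents suffice up to polynomial factors in $N$ and $\tau$, and under (3) the exponent of $n_*$ cannot be lowered. Two conclusions follow.

First, the relevant quantity can be the smallest density anywhere in the graph, even when the mean field is concentrated on the shortest path. Saturated reinforcement lets an infinite swarm maintain correct weights with an arbitrarily small density. A finite swarm replaces that density by occasional single visits. In our graphs the searching agents have easy access to the region where this happens, while the returning agents, which alone can repair its weights, almost never reach it.

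Second, short simulations can miss the effect. Returning agents enter the trap only about once in $1/\alpha$ round trips, so a swarm that starts from the perfect trail can look efficient for a long time.

Several questions remain. Our lower bounds do not cover swarms smaller than the stated ranges, because the proof needs enough searching agents to keep $w^1$ correct. The degree bound in Theorem 3 is a large constant, and our graphs are not subgraphs of the triangular lattice used in the experiments of [1]. We also do not know whether an exponential loss is possible when (3) fails.

## Appendix A: Proofs

*Proof (Lemma 1).* Any state leads to $(\mathcal S,1)$ in at most $N$ steps, and $(\mathcal S,1)$ leads to any state in at most $2N$ steps. In $\mathcal G-\mathcal T$ there is an odd closed walk at $\mathcal S$ of length at most $2N$. Insert it if the parity requires it. Then pad the walk by moving back and forth along an edge at $\mathcal S$. ∎

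*Proof (Lemma 2).* Let $\Psi$ be the update (1) of layer $i$ when all its states are occupied. It is monotone and contracts the maximum norm by the factor $\mu=1-\rho(1-\lambda)$, as in [1, Theorem 5]. Substitution shows that (2) is its fixed point.

Put $\eta=\min\{1,r\lambda^N/2\}$. Distinct values of $w^{*i}$, including the zero at the removed vertex, differ by at least $\eta$. Choose $K\le CN$ with $\mu^K\bar w\le\eta/3$.

We always have $w^i(t+1)\le\Psi(w^i(t))$. Hence $w^i(t)\le w^{*i}+\eta/3$ for all $t$ beyond some $t_0\geq K$, which proves statement 1. After $K$ steps of full occupation, we also have $w^i(t)\ge\Psi^K(0)\ge w^{*i}-\eta/3$. By Assumption 2, the heaviest neighbours are then those of $w^{*i}$. ∎

*Proof (Corollary 1).* By Lemma 1, every entry of $P^{*5N}$ is at least $p=(\varepsilon/\Delta)^{5N}$. So $y_{\min}\ge p$. Minorisation gives $\tau\le5N\lceil p^{-1}\log(4/y_{\min})\rceil$, and the claim follows. ∎

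*Proof (Proposition 1).* The graph $\mathcal G-\mathcal S$ is a tree, and $\mathcal T$ has degree one. The first arc and $\mathcal S$ form a cycle of length $2L+3$. This gives Assumption 1.

Under $P^*$, the greedy move of a searching agent goes from $\mathcal S$ to $f_0$, and elsewhere towards $\mathcal T$ in the tree. The greedy move of a returning agent goes:

- to $\mathcal S$ from each $f_i$ and from $h_{2k}$;
- towards $f_0$ on the corridor;
- towards the nearer end on each arc;
- from each leaf to its hub.

All arcs have odd length, so Assumption 2 holds.

Every vertex of $\mathcal G-\mathcal S$ is within distance $R-1$ of some $f_i$ in that tree. Hence $N\le\Delta^{R+1}\le B$, and clearly $4R\le B$.

*Statement 1.* Walk to $\mathcal S$, go round the odd cycle if the parity requires it, and pad along the edge $\mathcal Sf_0$. Then walk to the desired state. This can be done in exactly $4R$ steps, since $2L+3\le2R$. Each step is taken by exploration with probability at least $\varepsilon/\Delta$.

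*Statement 2.* Call $\mathcal S,f_0,\dots,f_s$ *stops*. For searching agents, $\mathcal T$ is also a stop, and for returning agents, $h_{2k}$ is also a stop. For $v$ on the spine or $v=\mathcal S$, let $\varphi(v)$ be the number of greedy moves from $v$ to a stop. Give each leaf the value at its hub plus $(1-\varepsilon)/2$.

Away from the stops, $\varphi$ has drift at most $-(1-\varepsilon)/2$. Indeed, on the spine the greedy move lowers $\varphi$ by one, and the other spine neighbour raises it by at most one. The two spine neighbours are equally likely under exploration. Steps to leaves contribute at most $\varepsilon(1-\varepsilon)/2$, and a step from a leaf lowers $\varphi$ by $(1-\varepsilon)/2$. For a searching agent at $h_{2k}$, the vertex $\mathcal S$ plays the role of the second spine neighbour.

So the expected time to the next stop is at most $CD$ on the corridor, and at most $C(L+k)$ off the shortest path.

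The expected number of visits to stops in a round trip is at most $C$. A returning agent steps from a stop to $\mathcal S$ with probability at least $1-\varepsilon$. A searching agent at a stop goes to $f_0$ in at most two steps, and then reaches $\mathcal T$ without returning to $f_0$, with probability at least $(\varepsilon/3)(1-\varepsilon)^2(1-\kappa)$. Here we used the ruin estimate.

Thus a round trip has mean length between $2D$ and $CR$. Its mean time off the shortest path is at most $C(L+k)$. Statement 2 follows by renewal at pick-ups.

*Statement 3.* Following the spine by exploration gives $\alpha\ge(\varepsilon/\Delta)^N\ge e^{-B^2}$.

For the upper bound, note that a visit to $f_{i-1}$ ends the return trip with probability at least $1/3$. So the expected number of such visits, counted from the first, is at most three. By the ruin estimate, each visit starts a crossing of the $i$-th arc with probability at most $(\varepsilon/3)\kappa^L$. A trip that has reached $f_{i-1}$ therefore reaches $f_i$ with probability at most $\varepsilon\kappa^L$. Multiply these bounds over $i=1,\dots,s$.

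*Statement 4.* For each state $x$, the density $\mathbf y_x$ equals $J_\infty$ times the mean number of visits to $x$ in a round trip. By statement 2, $1/B\le J_\infty\le1$.

Every state of layer 1 is visited with probability at least $1/B$. Every $(f_i,2)$ is visited with probability at least $\alpha$, so every state of layer 2 is visited with probability at least $\alpha/B$. This gives $y_{\min}\ge\alpha B^{-2}$.

The state $(h_1^-,2)$ is visited with probability $\alpha$. By statement 1, the rest of the return trip then has mean length at most $4RB\le B^2$. This gives $y_{\min}\le\alpha B^2$.

Finally, statement 1 and minorisation give $\tau\le4R\lceil B\log(4/y_{\min})\rceil\le B^5$. ∎

*Proof (Lemma 3).* Put $a=1/(2-\rho-\lambda)$ and $\nu=(1-\rho)^2+\rho\lambda<1$, so that $a=\nu a+\rho$. A direct expansion gives
$$\big((1-\rho)^2-\rho^2\lambda^2\big)a-\rho(1+\rho\lambda)=a\big[(1-\rho)^2(2+\rho\lambda)-1\big]=:\xi.\tag{9}$$
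Choose $\delta\in(0,\rho)$, with $3\delta<\xi$ if (3) holds. Then choose an integer $b\geq1$ such that $(1-\rho)^b\bar w\le\delta$ and $a\nu^b\le\delta$.

The walk $\omega$ follows the spine from $h_1^-$ to $h_{2k}$ and then steps to $\mathcal S$, with the following pauses:

- for $j\le k$, on first reaching $h_j^+$, it goes to $g_j$ and back $b$ times;
- for $j>k$, on first reaching $h_j^-$, it goes to $g_{j-1}$ and back $b$ times.

It has at most $(8+4b)k$ steps. The trap lies in the second half of the last arc, so every step of $\omega$ from a hub is the greedy move of $P^*$. Every other step leaves a vertex of degree two. Each step thus has probability at least $c_0$, which proves statement 1.

For statement 2, write $w$ for $w^2$. By Lemma 2, a vertex of $Z$ that no returning agent has occupied during the last $b$ steps has weight at most $\delta$. Once no neighbour of a hub is visited any more, the weights of these neighbours decay by a common factor. It therefore suffices to compare them just after the last such visit.

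Let $j\le k$. Just after the last visit to $h_j^+$, its weight is at least $\rho$. Because of the pause, all other neighbours of $h_j$ have weight at most $\delta<\rho$. So $h_j^+$ is the heaviest.

Let $j>k$. The pause at $h_j^-$ occupies $2b+1$ consecutive times. Let $A_i$ be the weight of the vertex occupied at the $i$-th of these times, just after its update. By (1),
$$A_i\ge(1-\rho)^2A_{i-2}+\rho\lambda A_{i-1}+\rho\qquad(i\ge3).$$
Hence $A:=A_{2b+1}\ge a(1-\nu^b)\ge a-\delta$. Also $A\ge\rho>\delta$, so $h_j^-$ is heavier than the leaves of $h_j$. If $j=2k$, the only other neighbour is $\mathcal S$, which has weight zero. This settles that case without using (3), and so completes the proof for $k=1$.

It remains to treat $k<j<2k$, where (3) holds. Let $u$ be the last time at $h_j^-$, so that $w_{h_j^-}(u+1)=A$. The agent makes its only visits to $h_j$ and $h_j^+$ at times $u+1$ and $u+2$. By (1),
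$$w_{h_j}(u+2)\le\delta+\rho(1+\lambda A),\qquad w_{h_j^+}(u+3)\le2\delta+\rho+\rho^2\lambda+\rho^2\lambda^2A.$$
Meanwhile $w_{h_j^-}(u+3)=(1-\rho)^2A$. By (9) and (3), the coefficient $(1-\rho)^2-\rho^2\lambda^2$ lies in $(0,1)$. Therefore
$$w_{h_j^-}(u+3)-w_{h_j^+}(u+3)\ge\xi-3\delta>0.$$
So $h_j^-$ is the heaviest neighbour of $h_j$. ∎

*Proof (Lemma 4).* In an armed field, a step from a hub towards the middle of the trap has probability at least $1-\varepsilon$. A step in either direction from a vertex of degree two has probability at least $\varepsilon/2$. So the walk goes from $\mathcal S$ to $h_{2k}$, and then straight to $h_{k+1}$, with probability at least $\varepsilon c_0^{4k}/(s+2)\ge2\beta'$. It suffices to show that it then stays in $Z$ for $H$ steps with probability at least $1/2$.

Give rank $i$ to the hubs $h_{k+1-i}$ and $h_{k+i}$ for $1\le i\le k$. Give rank $k+1$ to $h_1^-$ and $\mathcal S$. At each visit to a hub, the walk steps outwards, that is, towards the next rank, with probability at most $1/\Lambda$.

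At each visit to a hub of rank $i\ge2$, the walk goes straight to rank $i-1$ with probability at least $c_0^4$. The expected number of visits to that hub before reaching rank $i-1$ is thus at most $c_0^{-4}$. Consequently, the walk reaches rank $i+1$ before rank $i-1$ with probability at most
$$\zeta:=\frac1{c_0^4\Lambda}<\frac12 .$$

By the ruin estimate, an outward step from rank 1 leads to rank $k+1$ before a return to rank 1 with probability at most $(2\zeta)^{k-1}$. A union bound shows that the walk reaches rank $k+1$ within $H$ steps with probability at most
$$\frac H\Lambda(2\zeta)^{k-1}\le\frac{H(2\zeta)^k}2\le\frac12 .$$
∎
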